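\documentclass[11pt,reqno]{amsart}
\usepackage[top=1.2in, bottom=1.2in, left=1.3in, right=1.3in]{geometry}
\usepackage{amsfonts, amssymb, amsmath}

\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Pr}[1]{\mathbb{P}\left\{#1\right\}}
\def \R {\mathbb{R}}
\def \C {\mathbb{C}}
\def \e {\varepsilon}
\def \d {\delta}
\def \l {\lambda}
\def \s {\sigma}
\def \HS {\mathrm{HS}}
\def \tran {\mathsf{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Hanson-Wright inequality and complex zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ have independent mean zero coordinates with sub-gaussian norms at most $K$, and let $A$ be a matrix of stable rank $r$. We show that $\E \exp(t X^\tran A X)$ has no zeros in the complex disc $K^2 \|A\|\, |t| \le c\, r^{-1/4}$. The exponent $1/4$ improves to $1/6$ if $A$ has zero diagonal, and both exponents are optimal for every such distribution with nonzero third moment. If the first nonzero odd moment has order $d$, the optimal exponent for general matrices is $1/(d+1)$, with $c$ depending on $d$. We give two applications to real quadratic forms: a dimension-free bound on the cumulants, and Cram\'er-type tail asymptotics when the variance is comparable to $K^4\|A\|_\HS^2$.
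\end{abstract}

\maketitle

\section{A zero-free disc}\label{s: main}

Hanson-Wright inequality controls the size of the moment generating function of a quadratic form in independent sub-gaussian random variables. In this note we ask where this function can vanish in the complex plane. The nearest zero governs the growth of the cumulants of the form, which in turn lead to exact tail asymptotics. The answer depends on a feature of the distribution that the inequality does not see, namely its first nonzero odd moment. We find a zero-free disc in this section, treat diagonal-free matrices and prove optimality in Section~\ref{s: diagonal-free}, and give two applications in Section~\ref{s: applications}.

The sub-gaussian norm of a random variable is $\|\xi\|_{\psi_2} = \sup_{p \ge 1} p^{-1/2} (\E|\xi|^p)^{1/p}$. We write $\|A\|$ and $\|A\|_\HS$ for the operator and Hilbert-Schmidt norms of a matrix, and $r(A) = \|A\|_\HS^2/\|A\|^2 \ge 1$ for the stable rank of $A \ne 0$. The transpose $A^\tran$ involves no complex conjugation. Positive constants $C, c, c_1, \ldots$ are absolute unless stated otherwise, and $C_d, c_d$ depend on $d$ only. The values of $C,c,C_d,c_d$ may change from line to line.

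Let $X \in \R^n$ have independent mean zero coordinates with $\|X_j\|_{\psi_2} \le K$, and let $A$ be real. Hanson-Wright inequality \cite{HW, W}, in the form given by Rudelson and Vershynin \cite{RV}, reads
\begin{equation}\label{eq: HW}
\Pr{|X^\tran A X - \E X^\tran A X| > u}
\le 2 \exp \Big[ - c \min \Big( \frac{u^2}{K^4 \|A\|_\HS^2}, \frac{u}{K^2 \|A\|} \Big) \Big], \quad u \ge 0.
\end{equation}
It implies that $\E \exp(t X^\tran A X)$ is analytic for $|t| \le c/(K^2\|A\|)$. It also implies that there are no zeros for $|t| \le c/(K^2\|A\|_\HS)$, where the moment generating function of the centered form is close to $1$. The true radius lies between these two.

\begin{theorem}[Zero-free disc]\label{thm: main}
Let $d \ge 3$ be odd. Let $X \in \R^n$ have independent coordinates such that $\|X_j\|_{\psi_2} \le K$ and $\E X_j^k = 0$ for all odd $k<d$. Let $A \ne 0$ be a real or complex $n \times n$ matrix. Then
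$$
\E \exp(t X^\tran A X) \ne 0 \quad \text{for all } t \in \C \text{ with } |t| \le \frac{c_d}{K^2 \|A\|} \, r(A)^{-1/(d+1)}.
$$
\end{theorem}

\begin{remark}
For $d=3$ the assumptions on $X$ are exactly those of \eqref{eq: HW}, and the radius is the geometric mean
$$
\frac{c}{K^2 \sqrt{\|A\|\, \|A\|_\HS}}.
$$
Theorem~\ref{thm: zeros} shows that the exponent $1/(d+1)$ cannot be improved for any mean zero sub-gaussian distribution whose first nonzero odd moment has order $d$.
\end{remark}

\begin{remark}[Related results]
For symmetric Bernoulli variables, $\E\exp(tX^\tran AX)$ is an Ising partition function. Zero-free regions for such functions have been studied extensively, for instance under bounds on the entries and on the degrees of the interaction graph \cite{Ba, PRS}, and for random $A$ \cite{BLR}. Our subject is non-symmetric variables and matrices about which only the two norms in \eqref{eq: HW} are known. We are not aware of earlier work on zeros in this setting.

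Saulis and Statulevi\v{c}ius \cite[Chapter~5]{SS} applied the method of cumulants to quadratic forms. Their bounds involve $\max_i \sum_j |a_{ij}|$. Like the original inequality of \cite{HW, W}, they therefore ignore cancellations among the entries. Fang and Koike \cite{FK} obtained tail asymptotics in terms of $\|A\|$ by Stein's method; see Remark~\ref{rem: FK} for a comparison. The zeros in Theorem~\ref{thm: zeros} arise because tilting by a part of the form moves the means of the coordinates. The same effect is present in Sk\'orski's work \cite{Sk} on the constants in \eqref{eq: HW}.

Several ideas of the proof come from elsewhere. The passage to normal variables is in the spirit of \cite{RV}, and the use of complex variances resembles the loop vertex expansion \cite{Ri}. Lemma~\ref{lem: averaging} combines the classical argument behind Bohr's theorem \cite{Bo} with an induction on coordinates of the kind common in \cite{Ba}. Lemma~\ref{lem: nonzero} relies on the tree formula of \cite{BK, AR}, and the special role of leaves there parallels the graph sum estimates of \cite{MS}.
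\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Rescale $X$ so that $K = 1/30$, and absorb $t$ into $A$. We must show that
\begin{equation}\label{eq: goal}
Z := \E \exp(X^\tran A X) \ne 0 \quad \text{if} \quad \|A\|^{d-1} \|A\|_\HS^2 \le c_d.
\end{equation}
Until the last step we assume only that $\|A\| \le 1/4$. We also carry along an integer $\nu \ge 1$. The value $\nu=1$ suffices here, and large $\nu$ will be needed in Section~\ref{s: diagonal-free}.

\medskip
{\bf Step 1: reduction to normal random variables.}
We work with vectors $z = Lg$, where $L$ is a complex matrix and $g$ is a real standard normal vector. Put $\s_j^2 = \E|z_j|^2$, so that $\s_j \le \|L\|$. A complex symmetric matrix has a Takagi factorization $M = U \Sigma U^\tran$, where $U$ is unitary and $\Sigma$ is the diagonal matrix of singular values. We write $\E_M$ for the expectation with respect to $z = Lg$ with $L = U\Sigma^{1/2}$. Since the $\s_j^2$ are the diagonal entries of $U\Sigma U^*$, this vector satisfies
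\begin{equation}\label{eq: Takagi}
\E_M zz^\tran = M, \qquad \|L\|^2 = \|M\|, \qquad \sum_j \s_j^4 \le \|M\|_\HS^2.
\end{equation}

Let $J = A + A^\tran$ and $\phi_j(w) = \E e^{wX_j}$. Then $\|J\| \le 1/2$ and $\exp(X^\tran AX) = \E_J \exp(X^\tran z)$. As $\E \exp(\|X\|_2^2/4) < \infty$, Fubini's theorem gives $Z = \E_J \prod_j \phi_j(z_j)$.

Let $\Delta$ be the closed unit bidisc in $\C^2$. For a function $f$ holomorphic near $\Delta$, with Taylor coefficients $\hat f(\alpha)$, define $\ell_j f = \sum_\alpha c_{j,\alpha} \hat f(\alpha)$, where
$$
c_{j,(k,0)} = \frac{2^k k!\, \E X_j^{2k}}{(2k)!}, \qquad
c_{j,(k,1)} = \frac{2^k k!\, \E X_j^{2k+d}}{(2k+d)!}, \qquad
c_{j,(k,l)} = 0 \text{ for } l \ge 2.
$$
For $N \ge 2k$ we have $2^k k!\, \E|X_j|^N/N! \le N^N K^N/N! \le (eK)^N$. Therefore
\begin{equation}\label{eq: coefficients}
c_{j,0} = 1 \quad \text{and} \quad |c_{j,\alpha}| \le 100^{-|\alpha|}.
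\end{equation}
In particular, $\ell_j$ is integration against a complex measure on the unit torus. Comparing power series in $w$, we see that $\ell_j$ sends the function $(s,\tau) \mapsto e^{sw^2/2}(1+\tau w^d/\nu)^\nu$ to $\phi_j(w)$. Let $\ell_j$ act on the variables $(s_j,\tau_j)$, and write $\ell = \ell_1 \cdots \ell_n$. Then
\begin{equation}\label{eq: Z=lF}
Z = \ell F, \quad \text{where} \quad
F(s,\tau) = \E_J \prod_{j=1}^n e^{s_j z_j^2/2} \Big(1 + \frac{\tau_j z_j^d}{\nu}\Big)^\nu .
\end{equation}
The function $F$ is holomorphic near $\Delta^n$, because $\|J\| \le 1/2$.

The quadratic factor can be absorbed into the covariance. Set
$$
S = \diag(s), \qquad D(s) = \det(I-SJ)^{-1/2}, \qquad M = M(s) = J(I-SJ)^{-1},
$$
with $D(0)=1$. The matrix $M$ is symmetric, and on $\Delta^n$ we have
\begin{equation}\label{eq: M}
\|M\| \le 4\|A\|, \qquad \|M\|_\HS \le 4\|A\|_\HS.
\end{equation}
Gaussian integration gives $\E_J \exp(z^\tran S z/2 + b^\tran z) = D \exp(b^\tran M b/2)$ for $b \in \C^n$. Differentiating in $b$, we get $\E_J [e^{z^\tran Sz/2} f(z)] = D \E_M f(z)$ for every polynomial $f$. Thus
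\begin{equation}\label{eq: F}
F = D \E_M \Pi, \qquad \frac{\partial F}{\partial s_i} = \frac12 D \E_M [z_i^2\, \Pi],
\qquad \text{where} \quad \Pi = \prod_j \Big(1 + \frac{\tau_j z_j^d}{\nu}\Big)^\nu.
\end{equation}

\medskip
{\bf Step 2: averaging over the polydisc.}
The next lemma reduces the problem to bounding the logarithmic derivatives of $F$.

\begin{lemma}\label{lem: averaging}
Let the functionals $\ell_j$ satisfy \eqref{eq: coefficients}. Let $F$ be holomorphic near $\Delta^n$. Suppose that on $\Delta^n$ we have $F \ne 0$ and $|\partial F| \le |F|$ for each of the $2n$ partial derivatives $\partial$. Then $\ell F \ne 0$, and
$$
|\ell(fF)| \le |\ell F| \, \max_{\Delta^n} |f| \quad \text{for every $f$ holomorphic near $\Delta^n$}.
$$
\end{lemma}

\begin{proof}
Let $n=1$, and normalize $F(0)=1$. Then $|F| \le e^2 < 8$ on $\Delta$, so $|\hat F(\alpha)| \le 8$. Since $\sum_{\alpha \ne 0} 100^{-|\alpha|} < 1/48$, we get $|\ell F| \ge 5/6$. For the same reason $|\ell(x^\alpha F)| \le \frac76 \cdot 100^{-|\alpha|}$, where $x=(s,\tau)$. Hence
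$$
\sum_{\alpha \ne 0} |\ell(x^\alpha F)| \le \frac12 |\ell F|.
$$
We may assume that $|f| \le 1$ and $f(0) \ge 0$. For $\alpha \ne 0$, the coefficient $\hat f(\alpha)$ is the mean of $-2 \bar{x}^\alpha \re(1-f)$ over the torus. As $\re(1-f) \ge 0$, this gives $|\hat f(\alpha)| \le 2(1-f(0))$. Consequently,
$$
|\ell(fF)| \le f(0) |\ell F| + 2(1-f(0)) \sum_{\alpha \ne 0} |\ell(x^\alpha F)| \le |\ell F|.
$$

For $n>1$, put $\ell' = \ell_1 \cdots \ell_{n-1}$ and $G = \ell' F$, a function of $(s_n,\tau_n)$. By induction, on $\Delta$ we have $G \ne 0$ and $|\ell'(fF)/G| \le \max|f|$. Using this with $\partial F/F$ in place of $f$, we also get $|\partial G| \le |G|$ for both partial derivatives. Now apply the case $n=1$ to the functions $G$ and $\ell'(fF)/G$.
\end{proof}

{\bf Step 3: an upper bound for normal products.}

\begin{lemma}\label{lem: upper}
Let $z = Lg$, $\|L\|^2 \le \l$ and $V = \sum_j \s_j^{2d-2}$. If $\nu\l \le c_d$, then
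$$
\E \prod_j |1+z_j^d|^{2\nu} \le 2 \exp(C_d \nu^2 \l V).
$$
\end{lemma}

\begin{proof}
The function $v(w) = \log(|1+w^d|^2 + |w|^{2d})$ is smooth on $\C = \R^2$ and satisfies
$$
v(w) \le 2\re w^d + 2|w|^{2d}, \qquad |\nabla v(w)| \le C_d \min(|w|,1)^{d-1}.
$$
The product is at most $e^W$, where $W = \nu \sum_j v(z_j)$. Since $d$ is odd, $\E z_j^d=0$, and so $\E W \le C_d \nu \l V$. As a function of $g$, $W$ satisfies
$$
\|\nabla W\|_2^2 \le C_d \nu^2 \l Y^2, \quad \text{where} \quad Y = \Big( \sum_j \min(|z_j|,1)^{2d-2} \Big)^{1/2}.
$$
The Maurey-Pisier inequality \cite{Pi} states that $\E e^{W-\E W} \le \E \exp(\pi^2 \|\nabla W\|_2^2/8)$. We have $(\E Y)^2 \le C_d V$, and $Y$ is a $d\sqrt{\l}$-Lipschitz function of $g$. By Gaussian concentration, $\E \exp(C_d \nu^2 \l (Y-\E Y)^2) \le 2$ when $\nu\l$ is small. It remains to use $Y^2 \le 2(\E Y)^2 + 2(Y-\E Y)^2$.
\end{proof}

{\bf Step 4: normal products do not vanish.}

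\begin{lemma}\label{lem: nonzero}
There is $\e = \e(d) \in (0,1)$ with the following property. Let $z = (z_0,\ldots,z_n) = Lg$, $\|L\|^2 \le \l$, $V = \sum_{j=0}^n \s_j^{2d-2}$ and $\mu = \nu\l>0$. If $\mu \le \e$ and $\mu^2 V \le \e$, then
$$
\E \Big[ (1+z_0^2) \prod_{j=1}^n (1+z_j^d)^\nu \Big] \ne 0.
$$
\end{lemma}

\begin{proof}
Let $q(t)$ be this expectation with $z$ replaced by $tz$, and write $\log q(t) = \sum_{N \ge 2} b_N t^N$ near $0$. We will bound $b_N$ only for $N$ up to a small multiple of $1/\l$. Together with Lemma~\ref{lem: upper} and the Schwarz lemma, this is enough to exclude zeros.

Consider the norm
$$
\rho(z) = \max \big( \|z\|_\infty, \; \mu^{1/(d-1)} \|z\|_{2d-2} \big) \le \|z\|_2.
$$
Since $\|z\|_\infty \le \|z\|_{2d+2}$ and $\sum_j \s_j^{2d+2} \le \l^2 V \le \e$, we have $\E \rho(z) \le C_d \e^{1/(2d+2)}$. Gaussian concentration gives $\|\rho(z)\|_{L^p} \le \E \rho(z) + C\sqrt{p\l}$. Hence there is an absolute constant $c_1$ such that for any $\d \in (0,1)$, once $\e$ is small enough in terms of $\d$ and $d$,
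\begin{equation}\label{eq: rho}
\|\rho(z)\|_{L^p} \le \d \quad \text{for} \quad p := \lfloor c_1 \d^2/\l \rfloor \ge \frac{c_1\d^2}{2\l}.
\end{equation}
We also require $\e \le \d^2$. The absolute constant $\d$ will be chosen at the end.

As a formal power series in $t$, the logarithm of $(1+t^2z_0^2)\prod_j(1+t^dz_j^d)^\nu$ is $\sum_{k \ge 2} t^k f_k(z)$, where $f_k(z) = \sum_j a_{kj} z_j^k$ and $|a_{kj}| \le \nu$. For $j \ge 1$ we have $a_{kj}=0$ unless $d$ divides $k$. Denoting joint cumulants by $\kappa$, we have
\begin{equation}\label{eq: bN}
b_N = \E f_N + \sum_{m \ge 2} \frac{1}{m!} \sum_{k_1+\cdots+k_m=N} \kappa(f_{k_1},\ldots,f_{k_m}).
\end{equation}

We use the tree formula of Brydges and Kennedy \cite{BK}, see also \cite{AR}. For polynomials $p_1,\ldots,p_m$ and $M = LL^\tran$, it states that
\begin{equation}\label{eq: tree}
\kappa(p_1(z),\ldots,p_m(z))
= \sum_T \E \Big[ \prod_{\{a,b\} \in T} \Big( \sum_{i,j} M_{ij} \frac{\partial^2}{\partial z_i^{(a)} \partial z_j^{(b)}} \Big) \prod_{a=1}^m p_a(z^{(a)}) \Big].
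\end{equation}
The sum is over all trees on $\{1,\ldots,m\}$, and the vectors $z^{(a)} = Lg^{(a)}$ are coupled as follows. The edges of $T$ receive independent uniform weights in $[0,1]$. Given the weights, the $g^{(a)}$ are jointly normal standard vectors with cross-covariances $u_{ab}I$, where $u_{ab}$ is the least weight on the path from $a$ to $b$. All we need is that each $z^{(a)}$ is distributed as $z$.

Write $e_a$ for the degree of $a$ in $T$, and $(k)_e = k(k-1)\cdots(k-e+1)$. There are $(m-2)!/\prod_a (e_a-1)!$ trees with given degrees. So for $k_1+\cdots+k_m=N$,
\begin{equation}\label{eq: count}
\sum_T \prod_a (k_a)_{e_a} \le (m-2)! \prod_a k_a 2^{k_a-1} \le (m-2)!\, 4^N.
\end{equation}

Take $p_a = f_{k_a}$ and $N \le p$. Mixed derivatives of $f_k$ vanish, so the term of a tree $T$ is the expectation of
\begin{equation}\label{eq: tree sum}
\sum_{j_1,\ldots,j_m} \prod_{\{a,b\} \in T} M_{j_a j_b} \prod_a w_a(j_a),
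\quad \text{where} \quad w_a(j) = \partial_j^{e_a} f_{k_a}(z^{(a)}).
\end{equation}
We may assume $e_a \le k_a$ for all $a$, since otherwise the term is zero. Root the tree at a leaf and sum over the indices, moving towards the root. Each edge multiplies a vector by $M$, and at each inner vertex we take a coordinatewise product of vectors. Using $\|\cdot\|_\infty \le \|\cdot\|_2$, we bound the modulus of \eqref{eq: tree sum} by
$$
\l^{m-1} \prod_{a \text{ leaf}} \|w_a\|_2 \prod_{a \text{ inner}} \|w_a\|_\infty .
$$
An inner vertex, or a leaf with $k_a<d$, contributes at most $\nu (k_a)_{e_a} \rho(z^{(a)})^{k_a-e_a}$. For a leaf with $k_a \ge d$ the same bound holds with an extra factor $1/\mu$, because $\|\nabla f_k(z)\|_2 \le \nu k \|z\|_\infty^{k-d} \|z\|_{2d-2}^{d-1}$.

Let $m'$ be the number of vertices with $k_a=2$. There are at most $m-m'$ extra factors, and $\sum_a e_a = 2m-2$. By H\"older's inequality and \eqref{eq: rho}, the term of $T$ is at most
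$$
\l^{-1} \mu^{m'} \d^{N-2m+2} \prod_a (k_a)_{e_a} \le \l^{-1} \d^{N/3+2} \prod_a (k_a)_{e_a}
$$
in modulus. Here we used $\mu \le \d$ and $2m-m' \le \frac23(3m-m') \le \frac23 N$.

The term $\E f_N$ vanishes for odd $N$. For even $N$, the indices $j \ge 1$ occur in $f_N$ only if $N \ge 2d \ge 6$. The identity $\E z_j^N = (N-1) \E z_j^2 \E z_j^{N-2}$ then gives
$$
|\E f_N| \le N \mu\, \d^{N-2} \big(1 + \mu^{-2} \mathbf{1}_{\{N \ge 2d\}}\big) \le 2N \l^{-1} \d^{N/3+2},
$$
since $\mu \le \d^4/\l$ and $\mu \ge \l$. There are fewer than $2^N$ compositions of $N$, so \eqref{eq: bN} and \eqref{eq: count} yield
$$
|b_N| \le \frac{2\d^2}{\l} \, (8\d^{1/3})^N \quad \text{for } N \le p.
$$

Choose $\d$ so that $2\sum_{N \ge 2} (24\d^{1/3})^N \le c_1/8$. Then $P(t) = \sum_{N \le p} b_N t^N$ satisfies $|P(t)| \le p/4$ for $|t| \le 3$. In the same disc, the Cauchy-Schwarz inequality and Lemma~\ref{lem: upper} give
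$$
|q(t)| \le C \exp(C_d \mu^2 V/\l) \le \exp(C_d\, \e/\l) \le e^{p/4}
$$
if $\e$ is small enough. The entire function $qe^{-P} - 1$ vanishes at $0$ to order at least $p+1$. By the Schwarz lemma, its modulus at $t=1$ is at most $2e^{p/2} 3^{-p-1} < 1$. Hence $q(1) \ne 0$.
\end{proof}

{\bf Step 5: conclusion.}
Let $\nu = 1$. Fix $s$ with all $|s_j| \le 1$, and let $z$ correspond to $M(s)$ as in \eqref{eq: Takagi}. For an index $i$ and complex numbers $|\theta| \le 1$, $|\tau_j| \le 2$, consider the vector
\begin{equation}\label{eq: extended}
\big( \theta^{1/2} z_i, \; \tau_1^{1/d} z_1, \ldots, \tau_n^{1/d} z_n \big).
\end{equation}
By \eqref{eq: Takagi} and \eqref{eq: M}, for this vector we can take $\l = 12\|A\|$, and $V \le 64 \l^{d-3} \|A\|_\HS^2$. Under the condition in \eqref{eq: goal}, Lemma~\ref{lem: nonzero} applies and gives $\E_M [(1+\theta z_i^2)\Pi] \ne 0$.

Now use \eqref{eq: F} and the fact that $F$ is affine in $\tau_i$. On $\Delta^n$ we obtain
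$$
F + 2\theta \frac{\partial F}{\partial s_i} \ne 0 \quad \text{and} \quad F + \theta \frac{\partial F}{\partial \tau_i} \ne 0 \qquad \text{for all } |\theta| \le 1.
$$
Thus $F$ satisfies the assumptions of Lemma~\ref{lem: averaging}, and $Z = \ell F \ne 0$.
\end{proof}

\section{Diagonal-free matrices}\label{s: diagonal-free}

The proof of \eqref{eq: HW} in \cite{RV} treats the diagonal and off-diagonal sums separately, and this costs only a constant. For zeros the situation is different. If $A$ is diagonal, the moment generating function is a product of $n$ factors, each close to $1$ for $|t| \le c/(K^2\|A\|)$. The off-diagonal sum also has a larger zero-free disc than a general form.

\begin{theorem}[Diagonal-free matrices]\label{thm: diagonal-free}
Let $X \in \R^n$ have independent coordinates with $\E X_j=0$ and $\|X_j\|_{\psi_2} \le K$. Let $A \ne 0$ be a real or complex $n \times n$ matrix with zero diagonal. Then
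$$
\E \exp(t X^\tran A X) \ne 0 \quad \text{for all } t \in \C \text{ with } |t| \le \frac{c}{K^2 \|A\|} \, r(A)^{-1/6}.
$$
\end{theorem}

\begin{proof}
We keep the normalization and notation of Section~\ref{s: main}, with $d=3$. Put $\l = 4\|A\|$ and $\gamma = 4\l^2\|A\|_\HS$. We must show that $Z \ne 0$ when $\gamma$ is below a small absolute constant. Note that $\l^3 \le \gamma$. Fix $s$ with all $|s_j| \le 1$. Since $M = J + JSM$ and $J$ has zero diagonal, $|M_{jj}|$ is at most $\l$ times the norm of the $j$-th row of $J$. With \eqref{eq: M}, this gives
\begin{equation}\label{eq: gamma}
\|M\| \le \l, \qquad \l^2 \|M\|_\HS \le \gamma, \qquad \l \Big( \sum_j |M_{jj}|^2 \Big)^{1/2} \le \gamma.
\end{equation}

\medskip
{\bf Step 1: a crude bound.}
Choose $\nu = \lfloor (\e/(12\l))^3 \rfloor$, where $\e = \e(3)$ comes from Lemma~\ref{lem: nonzero}. Let $\Pi_t = \prod_j (1+t^3\tau_j z_j^3/\nu)^\nu$. For $|t| \le 2$, apply that lemma to the vector \eqref{eq: extended} multiplied by $t\nu^{-1/3}$. For this vector, $\|L\|^2 \le 12\nu^{-2/3}\l$, so that
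$$
\mu = 12\nu^{1/3}\l \le \e, \qquad V \le C\nu^{-4/3}\|M\|_\HS^2 \le C\gamma^2 \le \e.
$$
Therefore $\E_M[(1+\theta \nu^{-2/3} t^2 z_i^2)\Pi_t] \ne 0$ for $|\theta| \le 1$ and $|\tau_j| \le 2$. In particular, $F \ne 0$ on $\Delta^n$.

From now on let $|\tau_j| \le 1$, and consider
$$
R_1(t) = \frac{\E_M[t^2 z_i^2\, \Pi_t]}{\E_M \Pi_t}, \qquad
R_2(t) = \frac{\partial}{\partial \tau_i} \log \E_M \Pi_t.
$$
Both functions are analytic and bounded by $\nu$ for $|t| \le 2$. For $R_2$, this holds because $\E_M\Pi_t$ is a polynomial in $\tau_i$ of degree at most $\nu$ with no zeros in $|\tau_i| \le 2$. By \eqref{eq: Z=lF}, \eqref{eq: F} and Lemma~\ref{lem: averaging}, it suffices to prove that $|R(1)| \le 1$ for $R \in \{R_1,R_2\}$.

Let $p = 4+\lceil \log_2 \nu \rceil$. Then $p\sqrt{\l} \le 1$ for small $\gamma$. By Cauchy's estimates, the Taylor coefficients of $R$ of order above $p$ contribute at most $\nu 2^{-p} \le 1/2$ to $R(1)$. It remains to bound those of order at most $p$.

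\medskip
{\bf Step 2: moments.}
Define the vector $y$ by $y_l = \sum_j M_{lj}\tau_j z_j^2$, and now let
$$
\rho(z) = \max \big( \|z\|_{12}, \; \l^{1/4}\|z\|_8, \; \l\|z\|_4, \; \|y\|_\infty^{1/2} \big).
$$
We claim that for small $\gamma$,
\begin{equation}\label{eq: rho 2}
\|\rho(z)\|_{L^p} \le \d := 16^{-3}.
\end{equation}
By \eqref{eq: Takagi} and \eqref{eq: gamma}, each of $\E\|z\|_{12}^{12}$, $\l^2\E\|z\|_8^8$ and $\l^4\E\|z\|_4^4$ is at most $C\gamma^2$. So Gaussian concentration handles the first three terms.

For the last term, \eqref{eq: gamma} gives $|\E y_l| \le \gamma$. Further, $y_l$ is a quadratic form in $g$ whose matrix has Hilbert-Schmidt norm at most $\l\|M_l\|_2$, where $M_l$ is the $l$-th row of $M$. Applying \eqref{eq: HW} to its real and imaginary parts, we get $\|y_l-\E y_l\|_{L^p} \le Cp\l\|M_l\|_2$. Since $p \ge 4$,
$$
\Big\| \max_l |y_l-\E y_l| \Big\|_{L^p} \le Cp\l \Big( \sum_l \|M_l\|_2^4 \Big)^{1/4} \le Cp\sqrt{\l\gamma} \le C\sqrt{\gamma}.
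$$
This proves \eqref{eq: rho 2}.

\medskip
{\bf Step 3: the coefficients of low order.}
As formal power series, $\log \Pi_t = \sum_k t^k f_k(z)$, where now $k$ runs over positive multiples of $3$, $f_k = \sum_j a_{kj}z_j^k$, $|a_{kj}| \le 1$ and $a_{3j}=\tau_j$. Also $R = \E_M[\varphi\, \Pi_t]/\E_M\Pi_t$, where $\varphi$ is $t^2z_i^2$ or $t^3z_i^3/(1+t^3\tau_iz_i^3/\nu)$. In both cases $\varphi = \sum_{k \ge 2} \beta_k t^k z_i^k$ with $|\beta_k| \le 1$. Hence the coefficient of $t^N$ in $R$ is
$$
\sum_{m \ge 0} \frac1{m!} \sum_{k_0+\cdots+k_m=N} \beta_{k_0}\, \kappa(z_i^{k_0}, f_{k_1},\ldots,f_{k_m}).
$$

Expand the cumulants by \eqref{eq: tree}, and root each tree at the vertex $0$. The sum \eqref{eq: tree sum} can be evaluated recursively. A vertex $a \ne 0$ passes to its parent the vector $x_a = M(w_a \prod_b x_b)$, where $b$ runs over the children of $a$ and products are coordinatewise. The value of the sum is $w_0(i)\prod_b x_b(i)$, with $b$ running over the children of the root.

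We measure these vectors in the norm $\|x\|_* = \max(\|x\|_\infty, \l\|x\|_2) \le \|x\|_2$. If $a \ne 0$ has children, we bound one of them in $\ell_2$ and the others in $\ell_\infty$, and get
$$
\|x_a\|_* \le \|w_a\|_\infty \prod_b \|x_b\|_*.
$$
If $a \ne 0$ is a leaf, then $\|x_a\|_* \le k_a \rho(z^{(a)})^{k_a-1}$. Indeed, for $k=3$ we have $M\nabla f_3 = 3y$ and $\l\|y\|_2 \le \l^2\|z\|_4^2$. For $k \ge 6$ we have $\|M\nabla f_k\|_2 \le k\|z\|_\infty^{k-5}\l\|z\|_8^4$.

So the sum \eqref{eq: tree sum} is bounded by $\prod_{a=0}^m (k_a)_{e_a}\rho(z^{(a)})^{k_a-e_a}$. The total power of $\rho$ is $N-2m \ge N/3$. By \eqref{eq: rho 2}, H\"older's inequality and \eqref{eq: count}, for $2 \le N \le p$ the coefficient of $t^N$ has modulus at most $(8\d^{1/3})^N = 2^{-N}$. The coefficients of order $0$ and $1$ vanish. Hence $|R(1)| \le 1$.
\end{proof}

\subsection{Optimality}

Zeros at the distances allowed by Theorem~\ref{thm: main} occur for every non-symmetric distribution.

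\begin{theorem}[Existence of zeros]\label{thm: zeros}
Let $\xi$ be a mean zero sub-gaussian random variable which is not symmetric, and let $d$ be the least odd integer with $\E\xi^d \ne 0$. Let $\xi_0, \xi_j, \xi_j'$ be independent copies of $\xi$, and consider the quadratic forms
$$
Q_n = \sum_{j=1}^n \xi_j^2 + \frac{\xi_0}{\sqrt n}\sum_{j=1}^n \xi_j, \qquad
Q_n' = \sum_{j=1}^n \xi_j\xi_j' + \frac{\xi_0}{\sqrt n}\sum_{j=1}^n \xi_j.
$$
For all large $n$, the function $\E e^{tQ_n}$ has a zero with $|t| \le C n^{-1/(d+1)}$, and $\E e^{tQ_n'}$ has a zero with $|t| \le C n^{-1/(2d)}$. Here $C$ depends only on the distribution of $\xi$.
\end{theorem}

\begin{remark}
The symmetric matrices of both forms have operator norm between $1/2$ and $3/2$ and stable rank of order $n$, and the second one has zero diagonal. So the exponent in Theorem~\ref{thm: main} is optimal for every $d$, and the exponent in Theorem~\ref{thm: diagonal-free} is optimal whenever $\E\xi^3 \ne 0$. We do not determine the optimal exponent for diagonal-free matrices when $d \ge 5$.
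\end{remark}

\begin{proof}
Constants in this proof depend on $\xi$. Let $\zeta = \xi^2$ and $k=(d-1)/2$ for the first form, and $\zeta = \xi\xi'$ and $k=d-1$ for the second. Denote the form by $Q$. Expanding the exponential, we find that
$$
m(t) := \frac{\E \xi e^{t\zeta}}{\E e^{t\zeta}} = \beta t^k + O(|t|^{k+1}), \quad \text{where} \quad \beta = \frac{\E \xi\zeta^k}{k!} \ne 0.
$$
For small $t$ and all $u \in \C$, the function $G(t,u) = \E e^{t\zeta+u\xi}/\E e^{t\zeta}$ satisfies
$$
|G(t,u) - 1 - u\, m(t)| \le C|u|^2e^{C|u|^2},
$$
because $\xi$ is sub-gaussian. In particular, $|G(t,u)| \le \exp(|u\,m(t)| + 2C|u|^2)$.

Put $t = wn^{-1/(2k+2)}$, where $w$ ranges over a fixed disc. Then $\sqrt n\, t\, m(t) \to \beta w^{k+1}$. For each real $x$, it follows that $G(t,tx/\sqrt n)^n \to \exp(\beta w^{k+1}x)$, and this sequence is bounded by $\exp(C'|x|+2C|t|^2x^2)$, where $C'$ depends on the disc. Conditioning on $\xi_0$ and using dominated convergence, we obtain
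\begin{equation}\label{eq: limit}
\frac{\E e^{tQ}}{(\E e^{t\zeta})^n} = \E\, G\Big(t,\frac{t\xi_0}{\sqrt n}\Big)^n \longrightarrow \phi(\beta w^{k+1}),
\quad \text{where} \quad \phi(u) = \E e^{u\xi}.
\end{equation}
These analytic functions of $w$ are locally bounded, so the convergence is locally uniform.

The entire function $\phi$ has order at most $2$. If it had no zeros, Hadamard's theorem would make it the exponential of a polynomial of degree at most $2$. Then $\xi$ would be a mean zero normal variable, and thus symmetric. So the limit in \eqref{eq: limit} has a zero, and Hurwitz's theorem completes the proof.
\end{proof}

\section{Two applications}\label{s: applications}

Our first application concerns the cumulants $\kappa_m$ of a quadratic form. For a standard normal vector and a symmetric matrix, $\kappa_m(g^\tran Ag) = 2^{m-1}(m-1)!\operatorname{tr}A^m$, which is at most $m!\,(2\|A\|)^m r(A)$ in modulus for $m \ge 2$. For general variables a higher power of the stable rank appears.

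\begin{corollary}[Cumulants of quadratic forms]\label{cor: cumulants}
Let $X$ and $d$ be as in Theorem~\ref{thm: main}, and let $A$ be a real matrix of stable rank $r$. Then for every $m \ge 2$,
$$
|\kappa_m(X^\tran AX)| \le m!\, (C_dK^2\|A\|)^m \max\big(r, \; r^{(m+1)/(d+1)}\big).
$$
\end{corollary}

\begin{remark}
The power of $r$ has to grow at this rate. Taking logarithms in \eqref{eq: limit} and comparing coefficients, we see that $|\kappa_m(Q_n)|$ is of order $n^{m/(d+1)}$ whenever $m = l(d+1)/2$, $l \ge 3$ and $\kappa_l(\xi) \ne 0$. There are infinitely many such $l$, since $\phi$ has a zero. For example, if $\E\xi^3 \ne 0$ then $\kappa_6(Q_n) \sim 120\,(\E\xi^3)^4 n^{3/2}$.
\end{remark}

\begin{proof}
Normalize $K=1/30$ and $\|A\|=1$. Let $Q = X^\tran AX$, and let $\tilde Q$ be the same form in the variables $X_j$ multiplied by independent random signs. Put $Z(t) = \E e^{tQ}$ and $\tilde Z(t) = \E e^{t\tilde Q}$.

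For $|t| \le 1/4$, apply Step~1 of Section~\ref{s: main} to $tA$ with $\nu=1$. The random signs preserve $c_{j,(k,0)}$ and replace $c_{j,(k,1)}$ by zero. Hence $\tilde Z(t) = \ell D$, while $Z(t) = \ell(D\E_M\Pi)$. Since $\partial D/\partial s_i = M_{ii}D/2$, Lemma~\ref{lem: averaging} applies to $D$. Bounding $\E_M\Pi$ by Lemma~\ref{lem: upper}, we obtain
\begin{equation}\label{eq: comparison}
\tilde Z(t) \ne 0 \quad \text{and} \quad |Z(t)| \le 2\exp(C_d|t|^dr)\,|\tilde Z(t)| \qquad \text{for } |t| \le c_d.
\end{equation}

Recall Carath\'eodory's inequality: if $f(0)=0$ and $\re f \le B$ for $|t| \le t_0$, then the $m$-th Taylor coefficient of $f$ is at most $2Bt_0^{-m}$ in modulus. By \eqref{eq: HW}, we have $\E\exp(c|\tilde Q-\E\tilde Q|) \le e^{Cr}$. So the real part of $\log\tilde Z(t) - t\E\tilde Q$ is at most $Cr$ for $|t| \le c_d$, and
\begin{equation}\label{eq: symmetrized}
|\kappa_m(\tilde Q)| \le m!\, C_d^m\, r, \qquad m \ge 2.
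\end{equation}
By Theorem~\ref{thm: main}, $\log(Z/\tilde Z)$ is analytic for $|t| \le c_dr^{-1/(d+1)}$. By \eqref{eq: comparison}, its real part is at most $C_dr^{1/(d+1)}$ there. Thus $|\kappa_m(Q)-\kappa_m(\tilde Q)| \le m!\,C_d^m r^{(m+1)/(d+1)}$, and the conclusion follows.
\end{proof}

The second application replaces the bound \eqref{eq: HW} by an asymptotic equality in a range of moderate deviations. With $d=3$ it covers all mean zero sub-gaussian variables, in the range $x \le c\,r^{1/4}$.

\begin{theorem}[Exact tails of quadratic forms]\label{thm: Cramer}
Let $X$ and $d$ be as in Theorem~\ref{thm: main}, let $A$ be a real matrix of stable rank $r$, and let $Q = X^\tran AX$. Suppose that $\Var Q \ge aK^4\|A\|_\HS^2$ for some $a>0$. Put
$$
Y = \frac{Q-\E Q}{\sqrt{\Var Q}}, \qquad
\Theta(x) = \frac{x^2}{2} + \inf_{h \ge 0}\big(\log\E e^{hY} - hx\big).
$$
Then for $0 \le x \le c\,r^{1/2-1/(d+1)}$ we have $|\Theta(x)| \le Cx^3/\sqrt r$ and
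$$
\frac{\Pr{Y>x}}{1-\Phi(x)} = e^{\Theta(x)} \Big[ 1 + O\Big(\frac{1+x}{\sqrt r}\Big) \Big].
$$
In particular, this ratio is $1+O((1+x^3)/\sqrt r)$ for $0 \le x \le c\,r^{1/6}$. Here $\Phi$ is the standard normal distribution function, and all constants depend only on $a$ and $d$.
\end{theorem}

\begin{proof}
We follow Cram\'er's method of tilting, and let constants depend on $a$ and $d$. Normalize as in the previous proof. By the assumption and \eqref{eq: HW}, $\Var Q$ is of order $r$. Put $x_0 = r^{1/2-1/(d+1)}$, $\Lambda(w) = \E e^{wY}$ and $\psi = \log\Lambda$.

Corollary~\ref{cor: cumulants} gives $|\kappa_m(Y)| \le m!\,C^m r^{-1/2}x_0^{3-m}$ for $m \ge 3$. So for a small constant $c_2$,
\begin{equation}\label{eq: psi}
|\psi'''(w)| \le C/\sqrt r \quad \text{and} \quad |\psi''(w)-1| \le 1/4 \qquad \text{for } |w| \le 2c_2x_0.
\end{equation}
We also need a bound in a larger disc, where $\Lambda$ may have zeros. The forms $Q$ and $\tilde Q$ have the same mean and variance, since these depend only on the second and fourth moments of the $X_j$. Thus \eqref{eq: comparison} and \eqref{eq: symmetrized} imply
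\begin{equation}\label{eq: large disc}
|\Lambda(w)| \le 2\exp\big( \re(w^2)/2 + C|w|^3/\sqrt r \big) \qquad \text{for } |w| \le c\sqrt r.
\end{equation}

Let $0 \le x \le c_2x_0/2$. By \eqref{eq: psi}, there is $h \in [x/2,2x]$ with $\psi'(h)=x$. With $v^2=\psi''(h)$, we have
$$
h = x+O(x^2/\sqrt r), \qquad v = 1+O(x/\sqrt r), \qquad
\Theta(x) = \frac{x^2}2+\psi(h)-hx = O(x^3/\sqrt r).
$$
Under the tilted measure with density $e^{hY}/\Lambda(h)$, the characteristic function of $Y-x$ is $\chi(u) = e^{-iux}\Lambda(h+iu)/\Lambda(h)$. We claim that for a small constant $c_3$,
$$
|\chi(u) - e^{-v^2u^2/2}| \le \frac{C|u|^3}{\sqrt r}\, e^{-u^2/4} \qquad \text{for } |u| \le c_3\sqrt r.
$$
For $|u| \le c_2x_0$, this follows from \eqref{eq: psi} and Taylor's formula. For larger $|u|$ we have $h \le |u|$, so \eqref{eq: psi} and \eqref{eq: large disc} give $|\chi(u)| \le 2e^{-u^2/4}$. This suffices, as $|u|^3/\sqrt r \ge c_2^3$ in that range.

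By Esseen's smoothing inequality \cite[Section~XVI.3]{Fe}, the tilted distribution function of $Y-x$ is uniformly within $C/\sqrt r$ of that of $N(0,v^2)$. The function $u \mapsto e^{-hu}\mathbf 1_{\{u>0\}}$ has total variation at most $2$. Integrating it against both distributions, we get
$$
\Pr{Y>x} = e^{\psi(h)-hx}\big[ B(hv)+O(1/\sqrt r) \big], \quad \text{where} \quad B(u) = e^{u^2/2}(1-\Phi(u)).
$$
For $u \ge 0$ one has $B(u) \ge c/(1+u)$ and $|B'(u)| \le C/(1+u)^2$. Hence the bracket equals $B(x)+O(1/\sqrt r) = B(x)[1+O((1+x)/\sqrt r)]$, as required.
\end{proof}

\begin{remark}\label{rem: FK}
Suppose that the $X_j$ have unit variance and $A$ is symmetric. Then $\Var Q = 2\sum_{i \ne j}a_{ij}^2 + \sum_j a_{jj}^2\Var(X_j^2)$. So the variance assumption holds if $A$ has zero diagonal, or if the $\Var(X_j^2)$ are bounded below. In the latter case, taking for $A$ an orthogonal projection gives the tail asymptotics of the squared distance from $X$ to any subspace of codimension $r$.

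For bounded variables and zero diagonal, Fang and Koike \cite[Theorem~3.4]{FK} obtained the relative error $O((1+x)(\log 2r+x^2)/\sqrt r)$ for $x$ up to order $r^{1/6}$. Their result for unbounded variables \cite[Theorem~3.3]{FK} is in terms of different parameters. Theorem~\ref{thm: Cramer} removes the logarithm and the boundedness assumption, admits a diagonal, and continues past $r^{1/6}$. The error $(1+x^3)/\sqrt r$ is of optimal order already for sums of independent identically distributed terms.
\end{remark}

\end{document}
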